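# Minimax Adversarial Bandits for Online Configuration Optimization: Every Metric, Every Feedback Graph, Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a system under a changing workload leads to an adversarial bandit problem whose arms form a metric space. For $k$ arms in $p$ clusters of diameter $\ell$, Shabat et al. state a regret bound of $\tilde O(\sqrt{pT}+\ell\sqrt{kT})$. It rests on a strong assumption about the learner in each cluster, which they meet with side observations from a dense feedback graph. We drop the assumption and determine the minimax regret, up to logarithmic factors, for every finite metric, every directed feedback graph with self-loops, and every horizon. The answer is a geometric quantity that measures how well disjoint Lipschitz bumps can be hidden from the graph. One algorithm attains it without being given a partition or the horizon. The clustering bound follows, and new rates appear. For example, on a fine grid of $d$ parameters with adjacent configurations observed along only $j$ of them, the minimax regret is $\tilde\Theta(T^{1-1/d_j})$, where $d_j=d+2-\frac23\min\{j,3\}$.

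## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner pulls one of $k$ arms in each of $T$ rounds and is compared with the best fixed arm. In configuration optimization, an arm is a setting of the system's parameters. The workload may change arbitrarily, but at each moment nearby settings perform alike.

Shabat et al. [1] exploit this with ABoB, in which a parent bandit picks a cluster and a child bandit picks an arm inside it. Their main theorem (Theorem 6.5) concerns an *$\ell$-partition*, that is, $p$ clusters of diameter at most $\ell$. Its regret bound is
$$\tilde O\big(\sqrt{pT}+\ell\sqrt{kT}\big).\tag{1}$$
The theorem assumes their Property 1: a child with $k'$ arms has regret $\tilde O(\ell\sqrt{k'T})$. For small $\ell$, plain bandit feedback cannot provide this [2, 3]. They obtain it from a feedback graph whose independence number is at most $\ell^2k'$. In their example with regret $\tilde O(k^{1/4}\sqrt T)$, this requires each pull to reveal its entire cluster.

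We ask what can be achieved with whatever metric and side observations the system happens to have. The table summarizes the answer, omitting logarithms. Here $\alpha$ is the independence number of the graph. The parameter $\sigma\le1$ bounds the difference between the pulled arm's reward and a side observation, so $\sigma=1$ is no restriction.

| Setting | Earlier bound | This paper |
|---|---|---|
| Any metric, any graph | graph alone [5, 6] or metric alone [7, 8] | $\Phi(T)$ of Definition 4.1, tight |
| $\ell$-partition, $\sigma\le\ell$, any two arms of a cluster observe a common arm | (1), if clusters have independence number $\le\ell^2k'$ | $\sqrt{pT}+\ell\sqrt{\alpha T}$ for every $\alpha$ |
| $\ell$-partition, connected clusters | $\sqrt{pT}+\ell T$ | $\sqrt{pT}+\min\{\ell T,(\ell\sigma^2k^2)^{1/5}T^{3/5}\}$ |
| Fine $d$-dimensional grid, neighbors observed along $j$ axes | $T^{1-1/(d+2)}$ | $T^{1-1/d_j}$, tight |

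**Paper Contributions.** (i) *An unconditional upper bound:* we give an algorithm with regret $\tilde O(\Phi(T))$ for every metric and graph (Theorem 4.6). (ii) *A matching lower bound:* for the same metric, graph and horizon, every algorithm has worst-case regret $\tilde\Omega(\Phi(T))$ (Theorem 4.7). (iii) *Explicit rates:* bounding $\Phi$ gives the remaining rows of the table (Section 4.3). The main technical step turns the absence of hidden bumps into a hierarchy of cheap covers. The covers use a distance that combines metric jumps with graph moves.

## 2 Related Work

Feedback graphs were introduced by Mannor and Shamir [4], and EXP3-SET has regret $\tilde O(\sqrt{\alpha T})$ on undirected graphs [5]. Kocák and Carpentier [6] found the minimax regret, up to logarithms, for every graph and horizon with unstructured rewards. That is our problem with the discrete metric. At the other extreme are Lipschitz bandits without side observations, whose rate in dimension $d$ is $T^{1-1/(d+2)}$ [7, 8].

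Gerchinovitz and Lattimore [2] showed that noise common to all arms prevents a bandit learner from profiting from a small reward range. Hints [9] or a second observation [10] remove this obstacle. The closest recent work is by Eldowa et al. [3]. They extend the impossibility to tree-structured similarities and exploit such similarities with two freely chosen arms per round. Our learner chooses one arm, and the graph dictates what else it sees.

General adversarial decision problems have been characterized through information ratios and decision-estimation coefficients [11, 12, 13]. These quantities range over arbitrary priors on reward distributions. Our contribution is to identify the answer geometrically for Lipschitz rewards with graph feedback.

We borrow several techniques. The algorithm follows exploration by optimization [14, 11], whose restriction to linear estimators is studied in [15]. Its optimistic bonus follows EXP3.P [16]. Chaining under partial feedback appears in [17, 3]. Claim 4.3 adapts a sampling argument of Alon et al. for dominating sets [18]. Passing to disjointly supported test functions is familiar from higher-order Cheeger inequalities [19]. Our lower bound adds multiscale noise to the common noise of [2].

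## 3 Problem Formulation and the Algorithm

The $k\ge2$ arms form a metric space $(K,\mathcal D)$ of diameter $\omega\le1$. "Lipschitz" means 1-Lipschitz for $\mathcal D$. Each arm $b$ has an observation set $S_b\subseteq K$ containing $b$. These sets form the feedback graph. Fix any $\sigma\in(0,1]$ such that $\mathcal D(b,x)\le\sigma$ whenever $x\in S_b$. The learner knows $\mathcal D$, the graph and $\sigma$.

An oblivious adversary chooses the laws of independent reward vectors $r_t\in[0,1]^K$. As in [1], their means $c_t$ are Lipschitz. In addition,
$$\mathbb E\,(r_t(x)-r_t(b))^2\le\sigma^2\qquad\text{for }x\in S_b.\tag{2}$$
The choice $\sigma=1$ permits arbitrary noise. For noiseless rewards, $r_t=c_t$, one may take $\sigma$ to be the length of the longest edge.

In round $t$ the learner pulls $a_t$ and sees $r_t$ on $S_{a_t}$. Its expected regret is
$$R(T)=\max_a\sum_{t\le T}c_t(a)-\mathbb E\sum_{t\le T}c_t(a_t),$$
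and $R^*(T)$ denotes the minimax value. Put $\lambda=\log_2(2k)$ and $L=\log_2(2T)$. A tilde hides powers of $\lambda$ and $L$.

**Designs.** Let $\mathcal F$ be the set of Lipschitz functions $K\to[-1,1]$, and let $\|x\|_*=\max_{f\in\mathcal F}\langle x,f\rangle$. For a vector $h$ supported on $S_b$, put
$$|h|_b=\Big|\sum_xh(x)\Big|+\sigma\sum_{x\ne b}|h(x)|.$$
Since
$$\langle h,r\rangle=r(b)\sum_xh(x)+\sum_{x\ne b}h(x)\big(r(x)-r(b)\big),\tag{3}$$
condition (2) gives $\mathbb E\langle h,r_t\rangle^2\le|h|_b^2$.

A *design* consists of a distribution $\pi$ on $K$ and vectors $h_{ab}$ supported on $S_b$, for $a,b\in K$. Given a distribution $q$ and a rate $\eta$, its *value* is
$$\|\pi-q\|_*+\sum_aq_a\kappa_a,\qquad
\kappa_a=\Big\|\mathbf 1_a-q-\sum_bh_{ab}\Big\|_*+\eta\sum_b\frac{|h_{ab}|_b^2}{\pi_b}.\tag{4}$$
If $\pi_b=0$, we require $h_{ab}=0$ and omit that term. The three terms account for exploration, bias and variance.

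> **Algorithm 1: Metric-aware exponential weights**
>
> **Input:** $\mathcal D$, $(S_b)_{b\in K}$, $\sigma$.
>
> **Initialize:** open an epoch with $\eta=1/\omega$ and $q$ uniform.
>
> **For** $t=1,2,\dots$:
>
> (a) Find a design minimizing (4). Call its value $\psi_t$.
>
> (b) Pull $a_t\sim\pi$ and set $X(a)=\langle h_{a a_t},r_t\rangle/\pi_{a_t}$.
>
> (c) If $\eta\kappa_a\le1$, set $Y(a)=\operatorname{clip}_{[-1/\eta,1/\eta]}X(a)+\kappa_a$. Otherwise set $Y(a)=1/\eta$.
>
> (d) Multiply each $q_a$ by $e^{\eta Y(a)}$ and normalize.
>
> (e) If the values $\psi$ of this epoch sum to more than $\lambda/\eta$, open a new epoch with $\eta$ halved and $q$ uniform.

**Correctness and Time Complexity.** The estimate $X$ uses only observed rewards. The objective (4) is convex, lower semicontinuous and coercive in $h$, so its minimum is attained. The norm $\|\cdot\|_*$ is the value of a linear program. Step (a) is therefore a convex program of size polynomial in $k$.

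## 4 Analytical Bounds

For $f:K\to\mathbb R$, define
$$\nabla f(b)=\max_{x\in S_b}|f(x)-f(b)|,\qquad E_b(f)=\max\Big\{f(b)^2,\frac{\nabla f(b)^2}{\sigma^2}\Big\}.$$
The *energy* $E_b(f)$ measures how visible a perturbation $f$ is from arm $b$.

**Definition 4.1 (hidden family).** A *family of height $\delta>0$* consists of $M\ge2$ Lipschitz functions $g_i:K\to[0,\delta]$ with pairwise disjoint supports, together with *peaks* $I=\{x_1,\dots,x_M\}$ satisfying $g_i(x_i)=\delta$. It is *hidden* at horizon $T$ if
$$\frac1M\sum_{i=1}^ME_b(g_i)\le\frac1T\Big(1+\frac{\mathcal D(b,I)}{\delta}\Big)\qquad\text{for every }b\in K.\tag{5}$$
Let $\Phi=\Phi(T)$ be the supremum of $\delta T$ over hidden families.

Condition (5) allows an arm to be more informative the farther it is from the peaks, because such an arm can be made costly.

If $\mathcal D(x_1,x_2)=\omega$, the two functions $T^{-1/2}(\omega/2-\mathcal D(\cdot,x_i))_+$ have energy at most $1/T$ everywhere. Also, every family has height at most $\omega$. Hence
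$$\omega\sqrt T/2\le\Phi\le\omega T.\tag{6}$$

### 4.1 Arbitrary Metric and Graph: What Can Be Achieved

We first bound the regret in terms of the rates used by the algorithm.

**Claim 4.2.** *Algorithm 1 satisfies $R(T)\le O(\lambda)\,\mathbb E\sum_{\rm epochs}1/\eta$.*

*Proof.* Condition on the past and put $y(a)=c_t(a)-\langle q,c_t\rangle$, so $|y(a)|\le\omega\le1/\eta$. We show that
$$y(a)\le\mathbb EY(a)\le y(a)+2\kappa_a,\qquad\eta\,\mathbb EY(a)^2\le4\kappa_a.\tag{7}$$
The first term of $\kappa_a$ bounds $|\mathbb EX(a)-y(a)|$. The second bounds $\eta\mathbb EX(a)^2$, which in turn bounds the change in the mean caused by clipping. Together with $Y(a)^2\le2X(a)^2+2\kappa_a^2$, this proves (7) when $\eta\kappa_a\le1$. Otherwise $|y(a)|\le Y(a)=1/\eta<\kappa_a$, and (7) is immediate.

We always have $\eta Y(a)\le2$, and $e^x\le1+x+2x^2$ for $x\le2$. The usual potential argument gives, in every epoch and for every arm $a$,
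$$\sum_tY_t(a)\le\frac{\ln k}\eta+\sum_t\langle q_t,Y_t+2\eta Y_t^2\rangle.$$
Sum over epochs, take expectations, and use (7) and $\langle q,y\rangle=0$. Sampling from $\pi$ instead of $q$ loses at most $\|\pi-q\|_*$ per round. Thus
$$R(T)\le\mathbb E\Big[\sum_{\rm epochs}\frac{\ln k}\eta+10\sum_t\psi_t\Big].$$
The design $\pi=q$, $h=0$ shows that $\psi_t\le\omega\le1/\eta$. So the values in one epoch sum to at most $(\lambda+1)/\eta$. ∎

It remains to show that good designs exist. For the rest of this subsection, set
$$\delta=2\Phi/T,\qquad n=\delta^2T.$$
No family of height $\delta$ is hidden. If $\delta>\omega/2$, every algorithm has regret at most $\omega T\le4\Phi$, so **assume $\delta\le\omega/2$**. The two functions $(\delta-\mathcal D(\cdot,x_i))_+$ at a diametral pair then form a family with energies at most $\delta^2/\sigma^2$. It is not hidden, so $n>\sigma^2$.

Fix a nonempty set $U\subseteq K$ and define
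$$s_0=\sigma/\sqrt n,\qquad s(b)=s_0\sqrt{1+\mathcal D(b,U)/\delta}.$$
Consider a family $(\delta\hat g_i)_{i\le M}$ of height $\delta$ with peaks in $U$ and $M\ge\max\{2,2n\}$. Since (5) fails, some $b$ satisfies $\sum_iE_b(\hat g_i)>(M/n)(1+\mathcal D(b,U)/\delta)$. Disjointness gives $\sum_i\hat g_i(b)^2\le1\le M/(2n)$. Therefore
$$\sum_i\nabla\hat g_i(b)^2>\frac M2\,s(b)^2\qquad\text{for some }b.\tag{8}$$

For $m>0$, let $d_m$ be the shortest-path metric on $K$ generated by two kinds of steps:

- a *jump* between any $x$ and $y$, of cost $\mathcal D(x,y)/\delta$;
- a *move at $b$* between $b$ and any $x\in S_b$, in either direction, of cost $\sqrt m\,s(b)$.

For $x\in K$, the *cone* $\hat g=(1-d_m(\cdot,x))_+$ has two useful properties: $\delta\hat g$ is Lipschitz, and $\nabla\hat g(b)\le\min\{1,\sqrt m\,s(b)\}$. Say that $b$ *covers* $a$ if $d_m(a,S_b)\le4$.

**Claim 4.3 (cheap covers).** *Suppose $m\ge\max\{1,n\}$ and $ms_0^2\le32$. Then $U$ is covered by a set $Z\subseteq K$ with $|Z|=O(\lambda^2m)$ and $\sum_{z\in Z}s(z)^2=O(\lambda^2)$.*

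*Proof.* Let $W(b)=1+ms(b)^2$ and $N=\lceil9\lambda m\rceil$. We show that for every nonempty $U'\subseteq U$, some $b$ covers at least a fraction $W(b)/(200N)$ of $U'$. Choosing such arms repeatedly covers $U$ with total weight at most $200N(1+\ln k)=O(\lambda^2m)$, which gives both bounds.

Suppose no such $b$ exists, and draw $N$ independent uniform samples from $U'$. Call a sample *isolated* if no other sample is within $d_m$-distance 4. An arm $a\in U$ has $W(a)\le33$ and covers everything within distance 4 of it. So each sample fails to be isolated with probability at most $33/200$. By Markov's inequality, at least $N/2$ samples are isolated with probability at least $2/3$.

The number of samples covered by $b$ is binomial with mean at most $W(b)/200$. Its exponential moment is therefore at most $e^{W(b)}$, and it exceeds $W(b)+\ln(2k)$ with probability at most $1/(2k)$.

By a union bound, there are $M\ge N/2\ge\max\{2,2n\}$ points $x_i\in U$, pairwise more than 4 apart, of which each $b$ covers at most $W(b)+\lambda$. Their cones $\hat g_i$ have disjoint supports. Consider any $b$.

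- If $ms(b)^2\le1$, then $\nabla\hat g_i(b)\ne0$ implies $d_m(b,x_i)<2$. This holds for at most one $i$, so $\sum_i\nabla\hat g_i(b)^2\le ms(b)^2$.
- If $ms(b)^2>1$, only peaks covered by $b$ contribute. The sum is at most $W(b)+\lambda\le2\lambda ms(b)^2$.

Since $2\lambda m\le M/2$, this contradicts (8). ∎

We now link the covers at different scales.

**Claim 4.4 (chaining).** *Let $b_0\in U$, and let $(q_a)_{a\in U}$ be nonnegative weights of total mass $u$. Suppose that Lipschitz functions $(f_a)_{a\in U}$ satisfy*
$$\sum_aq_aE_b(f_a)\le H\big(1+\mathcal D(b,U)/\delta\big)\qquad\text{for all }b\in K.$$
*Then $\sum_aq_a|f_a(a)-f_a(b_0)|=O\big(\lambda\delta u+\lambda^2\sqrt{uHn}\big)$.*

*Proof.* Write $Q=\sqrt{uHn}$. For any set $G\subseteq U$, Cauchy–Schwarz gives
$$\sum_{a\in G}q_a\nabla f_a(b)\le\sqrt{q(G)Hn}\;s(b).\tag{9}$$
Suppose $U$ is divided into $N$ groups, and each group is assigned one path of $d_m$-cost at most 4. Let $x_a,x_a'$ be the ends of the path assigned to the group of $a$. The jumps of a path have total $\mathcal D$-length at most $4\delta$. Its moves satisfy $\sum s(b)\le4/\sqrt m$. Apply (9) to each move and use $\sum_G\sqrt{q(G)}\le\sqrt{Nu}$ to get
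$$\sum_aq_a|f_a(x_a)-f_a(x_a')|\le4\delta u+4Q\sqrt{N/m}.\tag{10}$$
The last term is absent if the paths contain no moves.

*The scales.* Start from $\max\{1,n\}$, whose product with $s_0^2$ is at most 1. Double it until reaching a value $m_0$ with $m_0\ge k$ or $m_0s_0^2>16$. List the values in decreasing order as $m_0,\dots,m_J$. Then $J\le\lambda$, and Claim 4.3 provides a cover $Z_j$ at each scale $m_j$.

At scale $j$, assign every point of $U$ to an arm of $Z_j$ that covers it. Choose one representative from each resulting cell. Put $y_0(a)=a$, and let $y_{j+1}(a)$ be the representative of the scale-$j$ cell containing $y_j(a)$.

*One link.* Both $y_j(a)$ and $y_{j+1}(a)$ have paths of cost at most 4 to the same set $S_z$, with $z\in Z_j$. Group the indices $a$ by the value of $y_j(a)$. For $j\ge1$ there are at most $|Z_{j-1}|=O(\lambda^2m_j)$ groups. For $j=0$, either there are at most $k\le m_0$ groups, or every move costs more than 4 and none is used. By (10), the two paths contribute $O(\delta u+\lambda Q)$.

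Crossing $S_z$ changes $f_a$ by at most $2\nabla f_a(z)$. For this step, group the indices by $z$ instead. By (9) and Cauchy–Schwarz, the crossings contribute at most
$$2Q\Big(\sum_{z\in Z_j}s(z)^2\Big)^{1/2}=O(\lambda Q).$$
Summing the $J+1$ links gives
$$\sum_aq_a|f_a(a)-f_a(y_{J+1}(a))|=O(\lambda\delta u+\lambda^2Q).$$

*The last step.* The point $y_{J+1}(a)$ takes $O(\lambda^2\max\{1,n\})$ values, all in $U$.

Suppose $n\ge1$. For every $y\in U$ we have $\sum_aq_af_a(y)^2\le H$. Grouping and Cauchy–Schwarz give $\sum_aq_a|f_a(y_{J+1}(a))|=O(\lambda Q)$ and $\sum_aq_a|f_a(b_0)|\le Q$.

Suppose $n<1$. Any two points of $U$ are at $d_{1/4}$-distance less than 2. Otherwise their cones would have disjoint supports and satisfy $\sum_i\nabla\hat g_i(b)^2\le s(b)^2/2$ for all $b$, contradicting (8) with $M=2$. So (10) applies to paths from $y_{J+1}(a)$ to $b_0$, with $N=O(\lambda^2)$ and $m=1/4$. These paths contribute $O(\delta u+\lambda Q)$. ∎

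By duality, this inequality bounds the value of the best design.

**Claim 4.5.** *For every $q$ and $\eta$, the minimum $\psi$ of (4) is $O(\lambda\delta+\lambda^4L^2\eta n)$.*

*Proof.* Restricting to strictly positive $\pi$ does not change the infimum. Write $\|\pi-q\|_*$ as $\max_{\mu\in\mathcal F}\langle q-\pi,\mu\rangle$, and the norm in $\kappa_a$ as a maximum over $f_a\in\mathcal F$. The resulting function is convex in $(\pi,h)$ and affine in $(\mu,(f_a))$, which ranges over a compact convex set. Sion's minimax theorem lets us exchange the infimum and the maximum.

By (3), the norm dual to $|\cdot|_b$ is $\sqrt{E_b(\cdot)}$. Hence
$$\inf_h\big\{\eta|h|_b^2/\pi_b-\langle h,f\rangle\big\}=-\pi_bE_b(f)/(4\eta).$$
The remaining expression is affine in $\pi$. So there are $\mu,f_a\in\mathcal F$ with
$$\psi=\min_b\Big\{\langle q,\mu\rangle-\mu(b)+A-\frac1{4\eta}\sum_aq_aE_b(f_a)\Big\},\qquad A=\sum_aq_a\big(f_a(a)-\langle q,f_a\rangle\big).$$
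Let $b_0$ maximize $\mu$, and put $\gamma=\mu(b_0)-\mu$. This function is Lipschitz with values in $[0,\omega]$, and $\langle q,\mu\rangle-\mu(b)=\gamma(b)-\langle q,\gamma\rangle$. Taking first $b=b_0$ and then a general $b$, and using $\psi\ge0$, we obtain
$$\psi\le A,\qquad\langle q,\gamma\rangle\le A,\qquad\sum_aq_aE_b(f_a)\le4\eta\big(A+\gamma(b)\big).\tag{11}$$
We may assume $A>\delta$.

Center the functions by setting $f_a'=\frac12(f_a-\sum_xq_xf_x)$. They remain Lipschitz. They also satisfy the energy bound in (11), because $\sqrt{E_b}$ is a seminorm. Moreover,
$$A/2=\sum_aq_a\big(f_a'(a)-f_a'(b_0)\big).$$

Let $U_j=\{\gamma\le2^jA\}$ for $j\ge0$, and let $U_{-1}=\emptyset$. By (6), $A>\omega/\sqrt T$, so $U_j=K$ for some $j=O(L)$. Markov's inequality gives $u_j:=q(U_j\setminus U_{j-1})\le2^{1-j}$. Since $\gamma(b)\le2^jA+\mathcal D(b,U_j)$ and $\delta<A$,
$$\sum_aq_aE_b(f_a')\le H_j\big(1+\mathcal D(b,U_j)/\delta\big),\qquad H_j=2^{j+3}\eta A.$$
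Apply Claim 4.4 to each $U_j$, with $q$ restricted to $U_j\setminus U_{j-1}$. We have $\sum_ju_j=1$ and $u_jH_j\le16\eta A$, so
$$A=O\big(\lambda\delta+\lambda^2L\sqrt{\eta An}\big).$$
Solving for $A$ proves the claim. ∎

**Theorem 4.6.** *For every metric, feedback graph, admissible $\sigma$ and horizon $T$, Algorithm 1 satisfies*
$$R(T)=O\big(\Phi(T)\,\log^{5/2}(2k)\,\log(2T)\big).$$

*Proof.* We may assume $\delta\le\omega/2$, as noted above. If an epoch with rate $\eta$ ends by time $T$, Claim 4.5 gives
$$\lambda/\eta\le O(\lambda\Phi+\lambda^4L^2\eta\Phi^2),$$
so $1/\eta=O(\lambda^{3/2}L\Phi)$. The first epoch has $1/\eta=\omega\le2\Phi$. The values $1/\eta$ double, so their sum is $O(\lambda^{3/2}L\Phi)$. Apply Claim 4.2. ∎

■ **Takeaway.** *If bumps of height $\delta$ cannot be hidden, regret $\tilde O(\delta T)$ is achievable. No partition has to be supplied.*

### 4.2 Arbitrary Metric and Graph: What Cannot Be Avoided

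**Theorem 4.7.** *For every metric, feedback graph, admissible $\sigma$ and horizon $T$,*
$$R^*(T)=\Omega\big(\Phi(T)/\log(2kT)\big).$$
*If distinct arms are at distance at least $\sigma/2$, this holds even for noiseless rewards.*

*Proof.* Take a hidden family with $\delta T\ge\Phi/2$. Let $\tau=c/\log_2(2kT)$ for a small absolute constant $c$, and let $\theta=\tau/100$. We use the stationary means
$$c^0=\tfrac12-\theta\mathcal D(\cdot,I),\qquad c^i=c^0+\theta g_i\quad(1\le i\le M).$$
They lie in $[1/4,3/4]$ and have Lipschitz constant at most $1/2$.

*The noise.* Let $\Lambda(x)=(1-|x|)_+$. Let $w$ range over the $O(L)$ mesh widths $\sigma2^{-l}$, $0\le l\le\lceil\log_2\sqrt T\rceil$. In every round, draw fresh independent standard Gaussians $\xi$ and add $\tau\xi_0+\zeta(a)$ to the mean of arm $a$, where
$$\zeta(a)=\tau\sigma\sum_{i}\sum_w\sum_{j\ge1}\xi_{iwj}\,\Lambda\big(g_i(a)/w-j\big).$$
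The supports are disjoint, so $\operatorname{Var}\zeta(a)=O(\tau^2\sigma^2L)$. For small $c$, with probability at least $1-1/(100T)$, we have $|\tau\xi_0|\le1/8$ and $\|\zeta\|_\infty\le\sigma/8$ in all rounds.

In any round where either inequality fails, replace the noise by zero. By symmetry, this truncation preserves the means. The rewards now lie in $[0,1]$ and satisfy
$$|r_t(x)-r_t(y)|\le\mathcal D(x,y)/2+\sigma/4.\tag{12}$$
In particular, (2) holds. Fix a learner, and let $P_i$ be the law of its history under $c^i$ with *untruncated* noise.

*Information in one pull.* Fix $i$ and $b$. Since $\nabla g_i(b)\le\sigma$, there is a smallest mesh width $w\ge\nabla g_i(b)$. It satisfies $w\le\max\{2\nabla g_i(b),\sigma/\sqrt T\}$. Put $j_0=\lfloor\min_{S_b}g_i/w\rfloor$. On $S_b$, the values of $g_i$ lie in $[j_0w,(j_0+3)w]$, and linear interpolation gives
$$g_i=j_0w+\sum_{v=1}^3vw\,\Lambda(g_i/w-j_0-v).$$
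So adding $\theta g_i$ to the observation is the same as shifting four of the Gaussians. By data processing and $j_0w\le g_i(b)$, the Kullback–Leibler divergence of this observation is at most
$$\frac{\theta^2}{2\tau^2}\Big(g_i(b)^2+\frac{14w^2}{\sigma^2}\Big)\le\frac{\theta^2}{2\tau^2}\Big(57E_b(g_i)+\frac{14}T\Big).$$

*The regret.* If the regret under $c^0$ with truncated noise is at least $\theta\delta T$, we are done. Otherwise, accounting for the truncation and using (6),
$$\mathbb E_{P_0}\sum_t\mathcal D(a_t,I)\le\delta T+\omega/100\le2\delta T.$$
The chain rule and (5) now give
$$\frac1M\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\theta^2}{2\tau^2}(57\cdot3+14)<0.01.$$
Let $N_i$ count the pulls in the support of $g_i$, so $\sum_iN_i\le T$. By Pinsker's inequality, the expectation of $N_i$ under $c^i$ with truncated noise, averaged over $i$, is at most
$$T\big(1/M+\sqrt{0.005}+0.01\big)<0.6\,T.$$
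Under $c^i$, the peak $x_i$ is optimal, and each pull outside the support loses at least $\theta\delta$. Some $i$ therefore has regret at least $0.4\,\theta\delta T$.

Finally, if distinct arms are at least $\sigma/2$ apart, (12) makes every realized reward vector Lipschitz. By averaging, some deterministic sequence of such vectors causes at least the same regret. ∎

■ **Takeaway.** *$R^*(T)=\tilde\Theta(\Phi(T))$ for each individual metric, graph and horizon.*

### 4.3 Clusters and Grids: Explicit Gains

Regret bounds now follow from geometric arguments about hidden families. We repeatedly use (5) at a peak $x_i$, which gives
$$\delta^2T\le M,\qquad\sum_j\nabla g_j(x_i)^2\le\sigma^2M/T.\tag{13}$$
Let $\alpha$ be the largest number of arms none of which observes another. Let $\beta\le\alpha$ be the largest number of arms with pairwise disjoint observation sets.

**Corollary 4.8.** *We always have $\Phi(T)^2\le3(\beta-1+\sigma^2\alpha)T$. If $\alpha\ge2$, then $\Phi(T)^2\ge\frac12(\beta-1+\sigma^2\alpha)T$ for all sufficiently large $T$.*

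*Proof.* For a hidden family, put $\rho=\sigma^2M/(\delta^2T)$. If $\rho<1$, then (13) makes $g_i$ positive throughout $S_{x_i}$. These sets are then disjoint, so $2\le M\le\beta$ and $\delta^2T\le2(\beta-1)$. If $\rho\ge1$, each peak observes at most $\rho$ other peaks. Turán's theorem gives $\alpha\ge M/(2\rho+1)\ge\delta^2T/(3\sigma^2)$.

For the converse, take $g_i=\sigma\sqrt{\alpha/T}\,\mathbf 1_{x_i}$ on a maximum independent set. If $\beta\ge2$, take also $g_i=\sqrt{\beta/T}\,\mathbf 1_{S_{x_i}}$ for $\beta$ disjoint observation sets. Both families satisfy (5) at their peaks. For large $T$ they are Lipschitz, and (5) holds elsewhere because $\mathcal D(b,I)/\delta\to\infty$. ∎

The side information used in [1] gives $\beta\le\alpha\le\ell^2k$, so (1) follows for every $\sigma$. Much less suffices when $\sigma\le\ell$. If any two arms of a cluster observe a common arm, then $\beta\le p$ and
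$$R(T)=\tilde O\big(\sqrt{pT}+\ell\sqrt{\alpha T}\big).$$
This is at most (1) for every $\alpha$. When also $\alpha\le\ell^2k$, it improves the second term of (1) by a factor of $\ell$.

Even connectivity of the clusters helps.

**Corollary 4.9.** *Suppose the graph is undirected and each cluster of an $\ell$-partition induces a connected subgraph. Then*
$$\Phi(T)\le\sqrt{2pT}+\min\big\{\ell T,\;2(\ell\sigma^2k^2)^{1/5}T^{3/5}\big\}.$$

*Proof.* If $M\le2p$, use (13). Otherwise more than $M/2$ peaks share their cluster with another peak. Some cluster therefore has $k'$ arms and $M'\ge2$ peaks with $k'/M'\le2k/M$. A tour around a spanning tree of this cluster joins two distinct peaks in at most $4k/M$ edges. Hence $\delta\le\ell$, and some $b$ in the cluster has $\nabla g_i(b)\ge\delta M/(4k)$ for some $i$.

Since $\mathcal D(b,I)\le\ell$, condition (5) gives $\delta^3MT\le32\ell\sigma^2k^2$. Now substitute $M\ge\delta^2T$. ∎

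For example, take $p=\sqrt k$ path-shaped clusters, $\sigma=\ell=k^{-1/4}$ and $T=k^{3/2}$. The regret is $\tilde O(k^{23/20})$, while both $\ell T$ and $\sqrt{\alpha T}$ are of order $k^{5/4}$.

The last application has a graph that may be highly disconnected, so that jumps and moves must work together. Let $K$ be the grid of spacing $\varepsilon$ in $[0,1]^d$, with the maximum metric. A pull reveals the adjacent grid points along the first $j$ axes only. Take $\sigma=\varepsilon$, which includes noiseless rewards.

**Corollary 4.10.** *Let $0\le j\le d$ and $d_j=d+2-\frac23\min\{j,3\}$. Then $R^*(T)=\tilde O(T^{1-1/d_j})$. There is a constant $c_d>0$ such that, for $\varepsilon\le c_dT^{-1/d_j}$,*
$$R^*(T)=\tilde\Theta\big(T^{1-1/d_j}\big),$$
*even with noiseless rewards. Implied constants depend on $d$.*

*Proof. Upper bound.* Take a hidden family. Divide the last $d-j$ coordinates into $N=\lceil2/\delta\rceil^{d-j}$ boxes of side at most $\delta/2$. If $M\le N$, then (13) gives $\delta^{d-j+2}T=O(1)$. This suffices because $\delta\le1$ and $d-j+2\le d_j$. Peaks are at least $\delta$ apart, so this case always applies when $j=0$.

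Otherwise let $1/\varrho$ be the largest integer with $\varrho^{-j}N<M$. Then $M=O(\varrho^{-j}\delta^{j-d})$. Divide each of the first $j$ coordinates into intervals of length $\varrho$. Two peaks, say $x_1$ and $x_2$, share a box, which forces $\varrho\ge\delta$.

Walk from $x_1$ along the first $j$ axes until those coordinates agree with $x_2$. This takes at most $j\varrho/\varepsilon$ steps and ends within $\delta/2$ of $x_2$, where $g_1\le\delta/2$. Some $b$ on the walk therefore has $\nabla g_1(b)\ge\delta\varepsilon/(2j\varrho)$ and $\mathcal D(b,I)\le\varrho$. From (13) and (5), respectively,
$$\delta^{d-j+2}T=O(\varrho^{-j}),\qquad\delta^{d-j+3}T=O(\varrho^{3-j}).$$
For $j\ge3$, use $\varrho\ge\delta$ in the second bound. For $j<3$, multiply the two bounds with exponents $1-j/3$ and $j/3$. Either way, $\delta^{d_j}T=O(1)$.

*Lower bound.* Put $\delta=c_dT^{-1/d_j}$. Let $\varrho=\delta^{1/3}$ if $j<3$, and $\varrho=\delta$ otherwise. Place the peaks on a product subgrid with spacing in $[8\varrho,9\varrho]$ along the first $j$ axes and in $[2\delta,3\delta]$ along the others. Then $M=\Omega(\varrho^{-j}\delta^{j-d})$. For small $c_d$, this gives $M\ge2$, $\delta^2T\le M$ and $\delta^3T\le\varrho^3M$.

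Let $\mathcal D'$ and $\mathcal D''$ be the maximum distances in the first $j$ and the last $d-j$ coordinates, with an empty maximum equal to zero. Define
$$g_i=\min\big\{\delta\,(3-\mathcal D'(\cdot,x_i)/\varrho)_+,\;(\delta-\mathcal D''(\cdot,x_i))_+\big\}.$$
These functions form a family of height $\delta$, and each $S_b$ meets at most one support. Moreover, $\nabla g_i(b)\le\delta\varepsilon/\varrho$, and $\nabla g_i(b)=0$ unless $\mathcal D(b,I)\ge\varrho$. Thus
$$\sum_iE_b(g_i)\le\delta^2+\frac{\delta^2}{\varrho^3}\,\mathcal D(b,I)\le\frac MT\Big(1+\frac{\mathcal D(b,I)}\delta\Big).$$
The family is hidden. Apply Theorems 4.6 and 4.7. ∎

With two parameters, as in the storage experiment of [1], the rates for $j=0,1,2$ are $T^{3/4}$, $T^{7/10}$ and $T^{5/8}$.

■ **Takeaway.** *Each of the first three observable parameters lowers the effective dimension by $2/3$. Further ones do not change the exponent.*

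### 4.4 Discussion: Assumptions and Costs

**Property 1.** Apply Corollary 4.8 to a cluster of $k'$ arms with $\alpha\ge2$. Then $\Phi(T)=O(\ell\sqrt{k'T})$ holds for all $T$ exactly when $\beta-1+\sigma^2\alpha=O(\ell^2k')$. Up to logarithmic factors, this identifies the graphs on which the property is attainable.

**Noise.** We use one noise level $\sigma$ for all edges. The upper bound always covers noiseless rewards. We prove its tightness for noiseless rewards only when no two arms are closer than $\sigma/2$.

**Costs.** Our bound has more logarithmic factors than (1), and we have not optimized them. Solving (4) is also slower than an ABoB update. We report no experiments.

## 5 Conclusion

We replaced a conditional bound for clustered adversarial bandits with a characterization of the minimax regret, up to logarithms, for every metric, feedback graph with self-loops, and horizon. Hidden families of Lipschitz bumps are the only obstacle to learning, and one algorithm matches the limit they impose. Natural next steps are to close the logarithmic gap, to allow a different noise level on each edge, and to find cheaper designs for specific graphs.

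## References

1. G. Shabat, C. Avin, S. Mannor, H. Shteingart, Z. Lotker, R. Yadgar. Hierarchical adversarial bandits for online configuration optimization. KDD 2026. arXiv:2505.19061.
2. S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS 2016.
3. K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
4. S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS 2011.
5. N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput. 46(6), 2017.
6. T. Kocák, A. Carpentier. Online learning with feedback graphs: the true shape of regret. ICML 2023.
7. R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. J. ACM 66(4), 2019.
8. C. Podimata, A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. COLT 2021.
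9. N. Cesa-Bianchi, O. Shamir. Bandit regret scaling with the effective loss range. ALT 2018. Erratum in arXiv:1705.05091.
10. T. S. Thune, Y. Seldin. Adaptation to easy data in prediction with limited advice. NeurIPS 2018.
11. T. Lattimore, A. György. Mirror descent and the information ratio. COLT 2021.
12. T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT 2022.
13. D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS 2022.
14. T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT 2020.
15. F. Di Gennaro, K. Eldowa, N. Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic linear partial monitoring. 2025.
16. P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32(1), 2002.
17. N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT 2017.
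18. N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: beyond bandits. COLT 2015.
19. J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM 61(6), 2014.
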